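\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\xs}{\mathbf{x}^\diamond}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
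\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\He}{He}

\begin{document}

\title{Robust Phase Retrieval with Few Inliers: Flatness Exponent, Conditional Hardness and Convergent Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the recovery of a unit vector in $\R^p$ from Gaussian measurements that pass through a known response $f$ and then receive independent additive noise. The noise law is arbitrary, except that it puts mass at least $\gamma$ on $[-\sigma,\sigma]$. We show that the computational price of a small $\gamma$ is set by the order $k$ of the flattest point of $f$, through the exponent $\kappa=2k/(2k-1)$.
For regular responses with at most one critical point or kink, including $|z|^k$ for every real $k\ge1$, a polynomial-time algorithm attains error $\gamma^{-O(1)}\sigma$ from $p\gamma^{-\kappa-\nu}$ measurements, up to logarithmic factors in the accuracy, for any fixed $\nu>0$. Given a warm start, the same holds for every nonconstant polynomial response.
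Conversely, let $\gamma$ be an inverse power of $p$ and $\sigma$ a sufficiently small one. Under the continuous learning with errors assumption, no polynomial-time algorithm attains error $\sigma^{3/4}$ from $p^{1-\nu}\gamma^{-\kappa}$ measurements, whereas exhaustive search needs only about $p/\gamma$. The optimal exponent is therefore $2$ for real amplitudes and $4/3$ for real intensities, and it tends to $1$ as the response flattens. The algorithm extends to sparse signals. For complex intensities we prove the conditional lower bound only, with exponent $3/2$.
\end{abstract}

\section{Introduction}

Phase retrieval (PR) reconstructs a signal from a detector that does not record signs or phases. Such detectors are often nonlinear, and their readings are often corrupted. We consider the model
\begin{equation}\label{model}
b_i=f(\ip{\ba_i}{\xs})+\varepsilon_i,\quad 1\le i\le n,
\end{equation}
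where the sampling vectors $\ba_i\sim N(\mathbf 0,\bI_p)$ are independent, $\xs\in\R^p$ is a unit vector with at most $s$ nonzero entries ($s=p$ is allowed), and $f$ is a known response. The choices $z^2$, $|z|$, $|z|^k$ and $(z+1)^2$ describe intensities, amplitudes, a power-law detector and a reference beam. The errors are i.i.d.\ and independent of the sampling vectors. Of their law we know only that
\begin{equation}\label{inlier}
\PP(|\varepsilon_i|\le\sigma)\ge\gamma .
\end{equation}
No moment or symmetry is assumed. We are interested in small $\gamma$, when almost every measurement may be an outlier. The numbers $s,\gamma,\sigma$ are given.

\subsection{Literature Survey}

Fan, Yan, Xiu and Liu \cite{fan} combine the Huber loss with $\ell_{1/2}$ regularization for real and complex sparse PR. They prove consistency of the real global minimizer for symmetric sub-exponential noise, under conditions on the design and on the set of inliers, and separately prove convergence of their algorithm. They leave open whether the algorithm reaches a statistically good point, and their experiments identify outliers as a weak spot. Efficient recovery is known when outliers form a sufficiently small minority \cite{zcl,dr,db}. Recent work also removes moment assumptions, for noise that is regular near a prescribed quantile \cite{lrz,hwy}. These results do not determine the cost of letting $\gamma$ tend to zero.

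In linear regression, noise satisfying \eqref{inlier} is called oblivious. Huber-type estimators succeed with about $p/\gamma^2$ samples \cite{tsak,dns}, and monotone generalized linear models are treated in \cite{dkpt}. The closest work is that of Diakonikolas, Gao, Kane, Lafferty and Pensia \cite{dgklp}. For noiseless inliers and a linear response, they prove a statistical query lower bound of order $\sqrt p/\gamma^2$ up to logarithms, and conjecture that the dependence on $p$ is linear. See \cite{cs} for a related planted model. For a fixed, known noise law, weak recovery in \eqref{model} is governed by conditional Hermite moments \cite{mm,damian}. That theory does not address the worst case over \eqref{inlier} or recovery to high precision.

Lower bounds for restricted algorithms need care when some measurements are nearly exact, since lattice reduction can then outperform the usual methods \cite{szb}. We therefore use a reduction from continuous learning with errors (CLWE) \cite{brst,gvv}, which constrains all polynomial-time algorithms.

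\subsection{Our Contributions}

We ask three questions. (i) How many measurements determine the signal stably? (ii) How many does any efficient algorithm need? (iii) Can that number be attained without knowing the noise law?

The answers involve the order $k\ge1$ for which $|f'(z)|\asymp|z-z_0|^{k-1}$ at the flattest point $z_0$ of $f$. Definition \ref{def} gives the regularity required of an \emph{admissible} response. It is called \emph{simple} if it has at most one critical point or kink. Say that an estimator \emph{recovers stably} if, for every unit signal and every noise law satisfying \eqref{inlier}, its error up to sign is at most $\sigma^{3/4}$ with probability at least $2/3$.

\begin{theorem}\label{main}(Sample complexity threshold)
Let $f$ be a simple admissible response of order $k$, and put $\kappa=2k/(2k-1)$. Fix $\alpha>0$ and $\nu\in(0,1)$, and let $\gamma=p^{-\alpha}$ and $\sigma=p^{-L}$ for a sufficiently large constant $L$. As $p\to\infty$:
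\begin{enumerate}
\item exhaustive search recovers stably from $p^{1+\nu}\gamma^{-1}$ measurements;
\item under Assumption \ref{clwe} (hardness of CLWE), no polynomial-time algorithm recovers stably from $p^{1-\nu}\gamma^{-\kappa}$ measurements;
\item a polynomial-time algorithm recovers stably from $p^{1+\nu}\gamma^{-\kappa}$ measurements.
\end{enumerate}
\end{theorem}

Thus $\kappa=2$ for $z$ and $|z|$, $\kappa=4/3$ for $z^2$, and $\kappa=6/5$ for $z^3$. Every value in $(1,2]$ occurs. In particular, in this regime and under CLWE, intensities with additive outliers need polynomially fewer measurements than linear observations do.

Informally, the noise can hide its inliers in a background that looks flat above some resolution $\Delta$. Measurements taken where $|f'|\asymp1$ then carry information of order $(\gamma/\Delta)^2$ each. Those taken where $|f'|\lesssim\Delta$ still resolve the inliers, and contribute $\gamma\Delta^{1/(k-1)}$ on average. The two terms balance at $\gamma^\kappa$.

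The three parts are proved in the following more general forms.
\begin{enumerate}
\item \textit{(Statistical Guarantee)} For every admissible response, counting small residuals certifies a candidate, see Theorem \ref{stat}.
\item \textit{(Optimality Theory)} The conditional lower bound holds for every admissible response, even with a warm start and known symmetric sub-exponential noise. It also holds for complex intensities with $\kappa=3/2$, see Theorem \ref{hard}.
\item \textit{(Convergent Algorithm)} The algorithm converges linearly to a noise floor and exploits sparsity. It needs no initial guess for simple responses, and covers every admissible response from a warm start, see Theorem \ref{conv}.
\end{enumerate}

\subsection{Outline}

Section \ref{pre} collects definitions and tools. Section \ref{sec:stat} gives the statistical guarantee, Section \ref{sec:hard} the lower bound, and Section \ref{sec:alg} the algorithm. Section \ref{sec:con} lists what remains open. Two auxiliary lemmas are proved in the appendix.

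\section{Preliminaries}\label{pre}

\subsection{Notations}

Positive constants $c,C$ may change between occurrences. They depend only on $f$ and $\nu$, and in Section \ref{sec:hard} also on $\alpha$. For vectors, $\dist(\bw,\bx)=\min_\pm\|\bw\pm\bx\|$; in the complex case the minimum is over all global phases. The operator $\mathcal H_s$ keeps the $s$ entries of largest magnitude, and $\mathcal P(\by)=\mathcal H_s(\by)/\|\mathcal H_s(\by)\|$. Thresholding and normalization each at most double the distance to $\xs$, so
\begin{equation}\label{proj}
\|\mathcal P(\by)-\xs\|\le4\|\by-\xs\|.
\end{equation}
A vector that cannot be normalized is replaced by $\mathbf e_1$. We write $\varphi$ for the standard normal density, $\He_1(z)=z$, $\He_2(z)=z^2-1$, and
\[
p_1=s\log(ep/s),\qquad p_2=\min\{p,s^2\log(ep)\}.
\]
Let $\Lambda(y)=1/(1+y^2)$ and $Q(\omega)=\E\Lambda(\varepsilon/\omega)$. The function $Q$ is nondecreasing, and $Q(\omega)\ge\gamma/2$ for $\omega\ge\sigma$. We use $|\Lambda'|\le\Lambda$ and
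\begin{equation}\label{peetre}
\frac{\Lambda(y)}{2(1+t^2)}\le\Lambda(y+t)\le2(1+t^2)\Lambda(y).
\end{equation}
In statements about running time, $f$ and $f'$ are assumed computable in polynomial time. Real numbers have polynomially many bits and round-off is suppressed, as is customary for CLWE.

\subsection{Admissible Responses}

\begin{definition}\label{def}
A continuous $f:\R\to\R$ is \emph{admissible} if there are a finite nonempty set $\cZ$ and $\ell\ge0$ such that:
\begin{enumerate}
\item off $\cZ$, the function $f$ is $C^2$ and $f'\ne0$, and $\liminf_{|z|\to\infty}|f'(z)|>0$;
\item near each $z_0\in\cZ$, we have $|f'(z)|\asymp|z-z_0|^{k(z_0)-1}$ for some real $k(z_0)\ge1$;
\item $|f'(z)|\le C(1+|z|)^\ell$ and $|f''(z)|\le C(1+|z|)^\ell(1+1/\dist(z,\cZ))$.
\end{enumerate}
Its \emph{order} is $k=\max_{z_0\in\cZ}k(z_0)$. It is \emph{simple} if $\cZ$ can be taken to be one point.
\end{definition}

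Every nonconstant polynomial is admissible. Take $\cZ$ to be the real zeros of $f'$, or any one point if there are none. The response $|z|^k$ is simple of order $k$.

From now on $z_0$ is a point of order $k$. By shifting and possibly negating the data, we arrange that $f(z_0)=0$ and that $f'>0$ just to the right of $z_0$. Fix $r_0\in(0,1]$ such that $[z_0-r_0,z_0+r_0]$ contains no other point of $\cZ$ and property 2 holds there. Globally, off $\cZ$,
\begin{equation}\label{slope}
c\min\{1,\dist(z,\cZ)\}^{k-1}\le|f'(z)|\le C|z-z_0|^{k-1}(1+|z|)^\ell .
\end{equation}
Finally, put $\eta_*=\gamma^{1/(2k-1)}$ and $\Delta=\eta_*^{k-1}$. Then
\begin{equation}\label{exp}
\gamma\eta_*=\gamma^\kappa,\qquad \gamma/\Delta=\eta_*^k=\gamma^{\kappa/2}\ge\gamma .
\end{equation}

\subsection{Scores}

A \emph{score} is a function $T$ of one observation with $|T|\le2$. Relative to a standard normal variable $g$ and a degree $j\in\{1,2\}$, define
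\[
m=\E[T\He_j(g)],\qquad V=\E[T^2e^{g^2/8}],\qquad \cost(T)=V/m^2+1/|m|.
\]
The next lemma is the usual analysis of linear and spectral estimators; compare \cite{mm,clm}.

\begin{lemma}\label{score}
Let $0<\varsigma<1$ and $t\ge1$, and suppose $N$ observations are available.
\begin{enumerate}
\item[(a)] Let $\bw$ be zero or a fixed $s$-sparse unit vector. Write $\xs=\rho\bw+\theta\bv$, where $\theta>0$ and $\bv\perp\bw$ is a unit vector. Let $T=T(\ip{\ba}{\bw},b)$, $g=\ip{\ba}{\bv}$ and $j=1$. If $N\ge Ct\varsigma^{-2}p_1\cost(T)$, then the normalization $\hat\bv$ of $\mathcal H_{2s}\big(\sum_iT_i(\bI-\bw\bw^\top)\ba_i\big)$ satisfies $\dist(\hat\bv,\bv)\le\varsigma$.
\item[(b)] Let $T=T(b)$, $g=\ip{\ba}{\xs}$ and $j=2$. If $N\ge Ct\varsigma^{-4}p_2\cost(T)$, then one eigenvector computation gives a unit vector $\hat\bv$ with $\dist(\hat\bv,\xs)\le\varsigma$.
\end{enumerate}
Each conclusion holds with probability at least $1-e^{-t}$.
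\end{lemma}

\subsection{Continuous Learning with Errors}

Let $\bh$ be uniform on the unit sphere of $\R^d$, and fixed across samples. A CLWE sample of frequency $\Omega$ and noise level $\beta$ is a pair
\[
(\bg,\ \Omega\ip{\bg}{\bh}+e\bmod1),\qquad \bg\sim N(\mathbf 0,\bI_d),\quad e\sim N(0,\beta^2),
\]
with $\bg$ and $e$ independent. In a null sample, the second coordinate is uniform and independent of $\bg$.

\begin{assumption}\label{clwe}
For every constant $C>0$, no randomized $\mathrm{poly}(d)$-time algorithm distinguishes CLWE samples with $\Omega=\sqrt d$ and $\beta=d^{-C}$ from null samples, with constant advantage for all large $d$.
\end{assumption}

Bruna, Regev, Song and Tang \cite{brst} prove that such a distinguisher would give polynomial-time quantum algorithms for the worst-case lattice problems GapSVP and SIVP with polynomial approximation factors. In their normalization our frequency is $\sqrt{2\pi d}$, above the required $2\sqrt d$. See \cite{gvv} for reductions from ordinary LWE.

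\begin{lemma}\label{freq}
Given $\Omega\ge d$ and CLWE samples of frequency $\sqrt d$ and noise level $\beta$, one can produce a CLWE sample with the same $\bh$, frequency $\Omega$ and noise level at most $\Omega\beta$. This takes time $\mathrm{poly}(d,\Omega)$ and fails with probability at most $2^{-d}$.
\end{lemma}

\section{Statistical Guarantee}\label{sec:stat}

For a unit vector $\bw$ and a tolerance $\xi>0$, let
\[
\pi_\xi(\bw)=\PP\big(|b-f(\ip{\ba}{\bw})|\le\xi\big).
\]
The \emph{count} of $\bw$ on a batch is the number of observations for which this event occurs.

\begin{lemma}\label{cert}
Let $f$ be admissible and $\xi\ge2\sigma$. Let $\mathcal L$ be a fixed finite list of unit vectors, one of which is within $c\xi$ of $\xs$. On $N$ observations, any member $\hat\bx$ of largest count satisfies
\[
\dist(\hat\bx,\xs)\le C\gamma^{-k}\xi
\]
with probability at least $1-2|\mathcal L|e^{-cN\gamma}$.
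\end{lemma}

\begin{proof}
Put $z=\ip{\ba}{\xs}$ and $u=\ip{\ba}{\bw}$. The growth bound on $f'$ gives $\E|f(z)-f(u)|\le C\|\bw-\xs\|$. If $\|\bw-\xs\|\le c\xi$, then Markov's inequality and the independence of $\varepsilon$ give $\pi_\xi(\bw)\ge3\gamma/4$.

Now let $\bw$ be arbitrary. Given $u$, the variable $z$ is normal with standard deviation $\theta\ge\dist(\bw,\xs)/\sqrt2$. The event $\dist(z,\cZ)\le c\gamma$ has probability at most $\gamma/8$. Its complement consists of boundedly many intervals of values of $z$, on each of which $f$ is monotone with $|f'|\ge c\gamma^{k-1}$. Given $(u,\varepsilon)$, the values there with $|f(z)+\varepsilon-f(u)|\le\xi$ have total length at most $C\xi\gamma^{1-k}$. Hence
\[
\pi_\xi(\bw)\le\gamma/8+C\xi\gamma^{1-k}/\theta,
\]
which is at most $\gamma/4$ when $\dist(\bw,\xs)\ge C\gamma^{-k}\xi$. Chernoff's inequality at the level $N\gamma/2$ and a union bound finish the proof.
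\end{proof}

\begin{theorem}\label{stat}(Exhaustive search)
Let $f$ be admissible, $0<\xi\le1/2$, $\xi\ge2\sigma$ and $t\ge1$. If $n\ge C\gamma^{-1}(p_1+s\log(1/\xi)+t)$, there is an estimator with $\dist(\hat\bx,\xs)\le C\gamma^{-k}\xi$ with probability at least $1-e^{-t}$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{cert} to a $c\xi$-net of the $s$-sparse unit vectors, of size at most $\binom ps(C/\xi)^s$.
\end{proof}

\section{Optimality Theory}\label{sec:hard}

This section also treats \emph{complex intensities}. There $\xs\in\mathbb C^p$ is a unit vector, the $\ba_i$ are standard complex Gaussian, $f(z)=|z|^2$, and we set $\kappa=3/2$.

\begin{theorem}\label{hard}(Conditional hardness)
Suppose Assumption \ref{clwe} holds. Consider an admissible real response or complex intensities. Fix $\alpha>0$, $\nu\in(0,1)$ and a sufficiently large constant $L$, and let
\[
\gamma=p^{-\alpha},\qquad \sigma=p^{-L},\qquad n=\lfloor p^{1-\nu}\gamma^{-\kappa}\rfloor .
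\]
There is an explicit symmetric sub-exponential noise law satisfying \eqref{inlier} with the following property. No polynomial-time algorithm achieves $\dist(\hat\bx,\xs)\le\sigma^{3/4}$ with probability $2/3$ for all large $p$ and all unit signals with $\|\xs-\mathbf e_1\|\le3\sigma^{2/3}$.
\end{theorem}

Noise supported near a lattice is also used in \cite{dgklp}. A single lattice would reveal too much through the flat measurements, so we randomize its spacing. The resulting noise can be simulated in two ways, one for flat measurements and one for steep ones. The splitting of a Gaussian secret given Gaussian hints, used in Step 3, is an idea from lattice cryptography \cite{hint}.

\begin{proof}
Put $\delta=\sigma^{2/3}$ and $d=\lfloor p^{\nu/8}\rfloor$. Every large $d$ arises from some $p=\mathrm{poly}(d)$. We turn a recovery algorithm into a CLWE distinguisher in dimension $d$. An event is called \emph{typical} if it holds for all $i\le n$ with probability $1-o(1)$. The distinguisher rejects if a typical event needed for its construction fails. In the analysis, the ideal experiment is then completed with independent randomness.

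\textit{Step 1). Linearization.} In the real case put $q=p-1$. Take independent $\bv\sim N(\mathbf 0,\bI_q/q)$, $u_i\sim N(0,1)$ and $\bg_i\sim N(\mathbf 0,\bI_q)$. Set
\[
\xs=\big(\sqrt{1-\delta^2\|\bv\|^2},\ \delta\bv\big),\qquad
\ba_i=\big(u_i,\ \mathrm{sign}(f'(u_i))\bg_i\big),\qquad \tau_i=|f'(u_i)|,
\]
with $\xs=\mathbf e_1$ if the square root is undefined. Typically $\|\bv\|\le2$, so $\|\xs-\mathbf e_1\|\le3\delta$. Typically also $|u_i|\le p$, $|\ip{\bg_i}{\bv}|\le p$ and $\dist(u_i,\cZ)\ge1/(np)$. For large $L$, Taylor's formula then gives
\begin{equation}\label{lin}
f(\ip{\ba_i}{\xs})=f(u_i)+\delta\tau_i\ip{\bg_i}{\bv}+O(\delta^2p^C),
\end{equation}
with $C$ independent of $L$.

In the complex case put $q=2p-2$ and identify $\R^q$ with $\mathbb C^{p-1}$. Let $u_i$ be standard complex Gaussian, $\ba_i=(u_i,\ u_i\bg_i/(\sqrt2|u_i|))$ and $\tau_i=\sqrt2|u_i|$. Expanding the square gives \eqref{lin} again, with the real inner product on its right side.

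In both cases $\E\tau_i^2\le C$, and there is $\tau_0\le1$ with
\begin{equation}\label{balance}
\gamma^2/\tau_0^2+\gamma\,\PP(\tau_i\le\tau_0)\le C\gamma^\kappa .
\end{equation}
In the real case take $\tau_0=c\Delta$ and use \eqref{slope} and \eqref{exp}. In the complex case take $\tau_0=\gamma^{1/4}$. Call $i$ \emph{flat} if $\tau_i\le\tau_0$, and \emph{steep} otherwise.

\textit{Step 2). The noise.} Let $\zeta,\zeta',\zeta''$ be independent standard normal variables, and let $\lfloor\cdot\rceil$ denote the nearest integer. With $s_0=\tau_0/d^2$, define
\begin{equation}\label{noise}
S=s_0(1+\zeta'/d),\qquad M=\lfloor\zeta/(8\gamma)\rceil,\qquad \varepsilon=\delta SM+\sigma\zeta''/2 .
\end{equation}
This law is symmetric and sub-exponential. For small $\gamma$ we have $\PP(M=0)\ge2\gamma$, so \eqref{inlier} holds. Also $\PP(M=j)\le C\gamma$ for every integer $j$. Typically the independent copies $S_i$ lie in $[s_0/2,2s_0]$.

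Introduce auxiliary observations
\begin{equation}\label{aux}
y_i=\tau_i\ip{\bg_i}{\bv}+
\begin{cases}
S_iM_i,& i\text{ flat},\\
S_i\zeta_i/(8\gamma),& i\text{ steep}.
\end{cases}
\end{equation}
Let $\mathcal F$ consist of all the $u_i$, the $M_i$ for flat $i$, and the $S_i$ for steep $i$. Given $\mathcal F$, the last term of \eqref{aux} is Gaussian with known mean and variance in both cases. Let $\lambda_i\in[0,\infty]$ be $\tau_i^2$ divided by that variance. Thus $\lambda_i\le d^6/M_i^2$ for flat $i$, and $\lambda_i=(8\gamma\tau_i/S_i)^2$ for steep $i$. Since $\sum_{j\in\mathbb Z}\min\{1,d^6/j^2\}\le Cd^3$, \eqref{balance} gives
\[
\E\min\{\lambda_i,1\}\le C\gamma d^3\,\PP(\tau_i\le\tau_0)+Cd^4\gamma^2/\tau_0^2+e^{-d^2/8}\le Cd^4\gamma^\kappa .
\]
As $nd^4\gamma^\kappa\le p^{1-\nu/2}$, Markov's inequality shows that typically
\begin{equation}\label{budget}
\sum_i\min\{\lambda_i,1\}\le q/2 .
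\end{equation}

\textit{Step 3). Part of the signal remains free.} Call $i$ \emph{revealing} if $\lambda_i>1$. Let $\cV$ be the orthogonal complement of the vectors $\bg_i$ with $i$ revealing, and let $\Pi$ be the projection onto $\cV$. By \eqref{budget}, $\dim\cV\ge q/2$.

For a standard Gaussian matrix $\mathbf G$ with $q$ columns and a diagonal matrix $\mathbf D$, Chevet's inequality gives $\E\|\mathbf D\mathbf G\|_2\le\|\mathbf D\|_F+\sqrt q\|\mathbf D\|_2$. Gaussian concentration \cite{ver} and \eqref{budget} therefore show that typically
\[
\mathbf H:=\sum_{i:\,\lambda_i\le1}\lambda_i\bg_i\bg_i^\top\preceq9q\bI_q .
\]
Given $\mathcal F$ and all the $\bg_i$, the pair $(\bv,\by)$ is jointly Gaussian. Let $\mathbf m(\by)$ and $\Sigma$ be the conditional mean and covariance of $\bv$ given $\by$. Observing the revealing forms $\ip{\bg_i}{\bv}$ exactly can only decrease the covariance. After doing so, the covariance is the inverse of the compression of $q\bI_q+\mathbf H$ to $\cV$. Hence $\Sigma\succeq\Pi/(10q)$.

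Consequently $(\bv,\by)$ can be generated as follows. Draw $\by$ from its marginal law, and then draw
\begin{equation}\label{split}
\bv_0\sim N\big(\mathbf m(\by),\ \Sigma-\Pi/(10q)\big).
\end{equation}
Set $\bv=\bv_0+\bv'$, where $\bv'\sim N(\mathbf 0,\Pi/(10q))$ is independent of $(\by,\bv_0)$ given $\mathcal F$ and the $\bg_i$. No knowledge of $\bv'$ is needed to draw $\by$ and $\bv_0$.

\textit{Step 4). Embedding CLWE.} The distinguisher draws $\mathcal F$ and the $\bg_i$ for all flat or revealing $i$. This determines $\cV$. It draws a uniformly random isometry $\bU:\R^d\to\cV$, and an independent $\varrho>0$ such that $10q\varrho^2$ is chi-squared with $\dim\cV$ degrees of freedom. Typically $1/5\le\varrho\le1$. In the analysis, define $\bv'=\varrho\bU\bh$, where $\bh$ is the CLWE secret. This has the law required in Step 3.

For every other index $i$, put $\Omega_i=\tau_i\varrho/S_i$. Typically $d\le d^2/10\le\Omega_i\le p^C$. Use Lemma \ref{freq} to obtain a sample $(\tilde\bg_i,\phi_i)$ of frequency $\Omega_i$, and set
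\[
\bg_i=\bU\tilde\bg_i+(\bI_q-\bU\bU^\top)\bg_i'
\]
with a fresh standard Gaussian $\bg_i'$. These vectors are standard Gaussian and independent of $(\bU,\varrho,\bh)$ and of the earlier draws. Moreover,
\begin{equation}\label{label}
\phi_i=\tau_i\ip{\bg_i}{\bv'}/S_i+e_i\pmod1 .
\end{equation}
Choose the inverse-polynomial CLWE noise level so that typically $|e_i|\le\delta$. For steep revealing indices we have $\bg_i\perp\bv'$, so \eqref{label} holds with $\phi_i=e_i=0$.

The distinguisher now draws $\by$ and $\bv_0$ as in \eqref{split}. Then $\bv=\bv_0+\bv'$ and $\by$ have exactly the joint law \eqref{aux}, which defines the variables $(S_i,\zeta_i)$ not yet drawn, as far as they enter \eqref{aux}. For each steep $i$, the distinguisher can compute
\[
\frac{y_i-\tau_i\ip{\bg_i}{\bv_0}}{S_i}-\phi_i=\frac{\zeta_i}{8\gamma}-e_i\pmod1 .
\]
Let $\psi_i\in[-1/2,1/2)$ represent this class. Put $y_i'=y_i-S_i\psi_i$ for steep $i$, and $y_i'=y_i$ for flat $i$. For steep $i$,
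\[
y_i'=\tau_i\ip{\bg_i}{\bv}+S_i\lfloor\zeta_i/(8\gamma)-e_i\rceil+S_ie_i .
\]
Except with probability $O(n\delta)$, no $\zeta_i/(8\gamma)$ is within $\delta$ of a half-integer. Hence typically, for all indices,
\begin{equation}\label{rounded}
y_i'=\tau_i\ip{\bg_i}{\bv}+S_iM_i+O(\delta).
\end{equation}
The products $S_iM_i$ are i.i.d.\ with the law in \eqref{noise}, independently of $\bv$ and the $\ba_i$, because this is true conditionally on each index being flat or steep.

\textit{Step 5). Distinguishing.} Run the recovery algorithm, with a polynomial clock, on the vectors $\ba_i$ and the data
\[
b_i=f(u_i)+\delta y_i'+\sigma\zeta_i''/2,
\]
where the $\zeta_i''$ are fresh. By \eqref{lin} and \eqref{rounded}, these data typically differ by $O(\delta^2p^C)$ from data following \eqref{model} and \eqref{noise}. Conditionally on everything except the $\zeta_i''$, the total variation distance between the two data vectors is at most
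\[
Cn\delta^2p^C/\sigma=Cnp^C\sigma^{1/3}=o(1)
\]
for large $L$. So $\dist(\hat\bx,\xs)\le\sigma^{3/4}$ with probability at least $2/3-o(1)$.

Choose the sign or phase of $\hat\bx$ to make its first entry nonnegative. Divide its other entries by $\delta$ to obtain $\hat\bv$, and put $\hat\bh=\bU^\top(\hat\bv-\bv_0)/\varrho$. On success,
\[
\|\hat\bh-\bh\|\le C\sigma^{3/4}/\delta=C\sigma^{1/12}=o(1/d).
\]
Take one fresh input sample $(\bg,\phi)$, and accept if $\phi-\sqrt d\ip{\bg}{\hat\bh}$ is within $1/10$ of an integer. On CLWE input, this accepts with probability at least $2/3-o(1)$. On null input, $\phi$ is uniform and independent of everything else, so it accepts with probability at most $1/5$. This contradicts Assumption \ref{clwe}.
\end{proof}

\begin{remark}
For $f(z)=z$, the theorem gives the linear dependence on $p$ conjectured in \cite{dgklp}, up to a factor $p^\nu$, for the version with inverse-polynomial inlier noise. It does not cover $\sigma=0$. The hard noise is symmetric and sub-exponential, so adding these two qualitative assumptions, as in \cite{fan}, does not improve the exponent.
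\end{remark}

\section{Convergent Algorithm}\label{sec:alg}

Fix $\nu\in(0,1)$ and put $A=\gamma^{-\nu/4}$. We assume that $\gamma$ is below a small constant $\gamma_0(f,\nu)$. A larger $\gamma$ can be replaced by $\gamma_0$ at the expense of constants. At every stage we construct a short list of scores, one of which has small cost whatever the noise law is.

\subsection{Initialization}

Let $z\sim N(0,1)$. We use the following two conditions.
\begin{enumerate}
\item[(I1)] $\E[f(z)\He_j(z)]\ne0$ for some $j\in\{1,2\}$.
\item[(I2)] For some $j'\in\{1,2\}$, the polynomial $\He_{j'}$ is nonzero and of one sign on $\cZ$.
\end{enumerate}
Every simple response satisfies both. Indeed, $\He_1$ and $\He_2$ have no common zero, which gives (I2). If $f$ is monotone, then $\E[f\He_1]=\E f'\ne0$. Otherwise $(z-z_0)f'(z)$ has one sign, and
\[
\E[f\He_2]-z_0\E[f\He_1]=\E[(z-z_0)f'(z)]\ne0 .
\]

\begin{lemma}\label{init}
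Suppose (I1) and (I2) hold and $\sigma\le\gamma/2$. Take $g=z=\ip{\ba}{\xs}$ and a large constant $W$. Then either $T=\arctan(b/W)$ with degree $j$, or $T=\mathbf 1\{|b|\le\eta_*^k\}$ with degree $j'$, has cost at most $C\gamma^{-\kappa}$.
\end{lemma}

\begin{proof}
By \eqref{peetre} and $|\Lambda'|\le\Lambda$,
\[
|\arctan(y+t)-\arctan y-t\Lambda(y)|\le t^2(1+t^2)\Lambda(y).
\]
Apply this with $y=\varepsilon/W$ and $t=f(z)/W$. Since $\E\He_j(z)=0$, the first score has
\[
m=W^{-1}Q(W)\big(\E[f\He_j]+O(1/W)\big).
\]
Fix $W$ so large that $|m|\ge cQ(W)$. As $V\le C$, this score suffices if $Q(W)\ge c_0\gamma^{\kappa/2}$, where $c_0$ is chosen below.

Otherwise consider the second score. Choose $r_1>0$ so that $\He_{j'}$ has one sign and $|\He_{j'}|\ge c$ within distance $r_1$ of $\cZ$. Split $\{T=1\}$ into $E_1$, where $\dist(z,\cZ)\le r_1$, and its complement $E_2$. The event $E_1$ contains $\{|z-z_0|\le c\eta_*,\ |\varepsilon|\le\sigma\}$, so $\PP(E_1)\ge c\gamma\eta_*=c\gamma^\kappa$.

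For fixed $\varepsilon$, the values of $z$ in $E_2$ have total length at most $C\eta_*^k$, by \eqref{slope} and piecewise monotonicity. They satisfy $|\varepsilon|\le1+|f(z)|$, so $\varphi(z)e^{z^2/8}\le C\Lambda(\varepsilon/W)$ there. Therefore
\[
\E[e^{z^2/8};E_2]\le C\eta_*^kQ(W)\le Cc_0\gamma^\kappa .
\]
For small $c_0$, the event $E_1$ dominates both moments. Thus $|m|\ge c\PP(E_1)$ and $V\le C\PP(E_1)$, which proves the claim.
\end{proof}

\subsection{Refinement}

Let $\bw$ be the current $s$-sparse unit vector, let $\delta\le1/A$ bound its error, and put $u=\ip{\ba}{\bw}$. Set $r=r_0/3$ and let $B$ be a large constant. For $B\delta\le\eta\le r$, define the shell indicator $I_\eta=\mathbf 1\{\eta\le u-z_0\le2\eta\}$. On this shell, the error in $\bw$ produces residuals of size $\delta\eta^{k-1}$. The first score is
\[
T_{\rm top}=I_r\arctan\frac{b-f(u)}{\omega_{\rm top}},\qquad \omega_{\rm top}=\delta r^{k-1}.
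\]
If $k>1$, put $\eta_0=\max\{\eta_*,B\delta\}$, $\eta_j=A^{j/(k-1)}\eta_0$ and $\omega_j=\delta\eta_j^{k-1}=A^j\omega_0$. Let $J\ge0$ be the last index with $\eta_J\le r$. Then $A^J\le1/\Delta\le\gamma^{-1/2}$, so $J\le2/\nu$. Add the scores
\begin{align*}
T_j&=I_{\eta_j}\Big(\arctan\frac{b-f(u)}{\omega_j}-\arctan\frac{b-f(u)}{A\omega_j}\Big),\qquad 0\le j<J,\\
T_{\rm edge}&=\mathbf 1\{\delta\le u-z_0\le2\delta\}\,\mathbf 1\{|b|\le\eta_*^k\}.
\end{align*}
The scores $T_j$ redescend, so distant outliers contribute little to their variance.

\begin{lemma}\label{refine}
Let $f$ be admissible, $\delta/2\le\|\bw-\xs\|\le\delta\le1/A$ and $\sigma\le\gamma\delta$. In the setting of Lemma \ref{score}(a), one of these scores has cost at most $CA^2\gamma^{-\kappa}$.
\end{lemma}

\begin{proof}
Write $z=\ip{\ba}{\xs}=\rho u+\theta g$. Then $1-\rho\le\delta^2/2$ and $\delta/3\le\theta\le\delta$. On the support of every score, $u$ is bounded, so $(1-\rho)|u|\le\delta/4$ and $|z-u|\le\delta(1+|g|)$.

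\textit{Step 1). One shell.} Fix $u$ in the shell $I_\eta$. Put $\omega=\delta\eta^{k-1}$ and $R=f(z)-f(u)$. By \eqref{slope},
\begin{equation}\label{Rbound}
|R|+\theta|f'(z)|\le C\omega(1+|g|)^{k+\ell}.
\end{equation}
If $1+|g|\le B/2$, then $z-z_0\in[\eta/2,3\eta]$, and hence $\theta f'(z)\ge c\omega$. These constants do not depend on $B$. Gaussian integration by parts gives
\[
\E_g\Big[g\arctan\frac{R+\varepsilon}{\omega}\Big]=\E_g\Big[\Lambda\Big(\frac{R+\varepsilon}{\omega}\Big)\frac{\theta f'(z)}{\omega}\Big].
\]
By \eqref{peetre} and \eqref{Rbound}, the range $|g|\le1$ contributes at least $c\Lambda(\varepsilon/\omega)$. The rest of the range $1+|g|\le B/2$ contributes a nonnegative amount. The remaining range contributes in absolute value at most
\[
C\Lambda(\varepsilon/\omega)\,\E\big[(1+|g|)^{3(k+\ell)};\,1+|g|>B/2\big].
\]
Fix $B$ so large that the total is at least $c_1\Lambda(\varepsilon/\omega)$. The same identity, with $A\omega$ inside the arctangent, gives a quantity of absolute value at most $C_1A^{-1}\Lambda(\varepsilon/(A\omega))$.

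We also have $(\arctan y-\arctan(y/A))^2\le C\Lambda(y/A)$ and $\E I_\eta\asymp\eta$. Averaging over $u$ and $\varepsilon$, we obtain
\begin{gather}
m(T_{\rm top})\ge cQ(\omega_{\rm top}),\qquad V(T_{\rm top})\le C,\label{top}\\
m(T_j)\ge(\E I_{\eta_j})\big(c_1Q(\omega_j)-C_1A^{-1}Q(\omega_{j+1})\big),\qquad V(T_j)\le C\eta_jQ(\omega_{j+1}).\label{shell}
\end{gather}
If $k=1$, then $Q(\omega_{\rm top})=Q(\delta)\ge\gamma/2$, and \eqref{top} proves the lemma. Assume now that $k>1$.

\textit{Step 2). The finest scale.} We claim that, for a small constant $c_2\le1/2$, either $\cost(T_{\rm edge})\le C\gamma^{-\kappa}$ or
\begin{equation}\label{start}
\frac{Q(\omega_0)}{\omega_0}\ge\frac{c_2\gamma}{\delta\Delta}.
\end{equation}
If $\eta_*\ge B\delta$, then $\omega_0=\delta\Delta\ge\sigma$, so \eqref{start} holds. Suppose instead that $\eta_*<B\delta$, so that $\omega_0=B^{k-1}\delta^k$, and that \eqref{start} fails. Split $\{T_{\rm edge}=1\}$ into $E_1$, where $|z-z_0|\le\delta/4$, and its complement $E_2$.

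On $E_1$ we have
\[
\theta g=(z-z_0)-(u-z_0)+(1-\rho)u\in[-5\delta/2,-\delta/2],
\]
and so $-8\le g\le-1/2$. In particular, the conditional density of $z$ given $u$ is at least $c/\delta$ when $\delta\le u-z_0\le2\delta$ and $|z-z_0|\le\delta/4$. Since $\sigma\le\eta_*^k/2$, the event $E_1$ occurs whenever $u$ lies in this range, $|z-z_0|\le c\eta_*$ and $|\varepsilon|\le\sigma$. Therefore
\[
\PP(E_1)\ge c\,\delta\cdot(\eta_*/\delta)\cdot\gamma=c\gamma^\kappa .
\]

On $E_2$ we have $|z-z_0|\le3\delta(1+|g|)$. If $|z-z_0|>r_0$, then $1+|g|\ge r_0A/3$. This part contributes at most $Ce^{-cA^2}\le\gamma^3$ to $\E[e^{g^2/8};E_2]$. If $\delta/4<|z-z_0|\le r_0$, then $|f'(z)|\ge c\delta^{k-1}$. Given $(u,\varepsilon)$, the possible values of $g$ therefore have total length at most $C\eta_*^k/\omega_0$. They satisfy $|\varepsilon|\le\eta_*^k+|f(z)|\le C\omega_0(1+|g|)^k$, so $\varphi(g)e^{g^2/8}\le C\Lambda(\varepsilon/\omega_0)$ there. Hence
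\[
\E[e^{g^2/8};E_2]\le C\delta\eta_*^k\frac{Q(\omega_0)}{\omega_0}+\gamma^3\le Cc_2\gamma^\kappa+\gamma^3\le\PP(E_1)/8
\]
for small $c_2$ and $\gamma_0$. Since $|g|\le2e^{g^2/8}$, it follows that $|m|\ge\PP(E_1)/4$ and $V\le C\PP(E_1)$. This proves the claim.

\textit{Step 3). Climbing the scales.} Assume \eqref{start}, and put $c_3=\min\{1,c_1/(2C_1)\}$. Let $j$ be the first index below $J$ for which
\begin{equation}\label{drop}
Q(\omega_{j+1})\le c_3AQ(\omega_j),
\end{equation}
and let $j=J$ if there is none. Since \eqref{drop} fails at all earlier indices and $J\le2/\nu$,
\begin{equation}\label{chain}
Q(\omega_j)\ge c_3^j\,\omega_j\frac{Q(\omega_0)}{\omega_0}\ge c\gamma\frac{\omega_j}{\delta\Delta}.
\end{equation}
If $j<J$, then $\eta_j\ge\eta_*$ gives $Q(\omega_j)\ge c\gamma$. By \eqref{shell} and \eqref{drop},
\[
m(T_j)\ge c\eta_jQ(\omega_j)\ge c\gamma^\kappa,\qquad V(T_j)\le CA\,m(T_j).
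\]
So $\cost(T_j)\le CA\gamma^{-\kappa}$. If $j=J$, then $\omega_{\rm top}/A\le\omega_J\le\omega_{\rm top}$. Now \eqref{chain} and \eqref{exp} give $Q(\omega_{\rm top})\ge c\gamma^{\kappa/2}/A$, and \eqref{top} gives $\cost(T_{\rm top})\le CA^2\gamma^{-\kappa}$.
\end{proof}

For each score, compute the direction $\hat\bv$ of Lemma \ref{score}(a) on a fresh batch. Define the \emph{children} of $\bw$ at scale $\delta$ to be all the vectors
\[
\mathcal P\Big(\bw+\frac{l\delta}{100}\hat\bv\Big),\qquad l=-100,\dots,100 .
\]
Their number is bounded by a constant, and they include $\bw$.

\begin{lemma}\label{child}
Let $\bw$ be a fixed $s$-sparse unit vector with $\|\bw-\xs\|\le\delta\le1/A$, and let $\sigma\le\gamma\delta$. If the batch has size at least $CtA^2\gamma^{-\kappa}p_1$ with $t\ge1$, then some child is within $\delta/2$ of $\xs$ with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
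We may assume $\|\bw-\xs\|>\delta/2$. Lemmas \ref{refine} and \ref{score}(a) give a direction with $\dist(\hat\bv,\bv)\le1/100$. For a suitable $l$,
\[
\Big\|\bw+\frac{l\delta}{100}\hat\bv-\xs\Big\|\le\frac{\delta^2}2+\frac{2\delta}{100}\le\frac\delta8 .
\]
Now apply \eqref{proj}.
\end{proof}

\subsection{Convergence Analysis}

We do not know which child is good. We therefore keep all of them for $O(\log(1/\gamma))$ generations and then select by Lemma \ref{cert}.

\medskip
\noindent\textbf{Algorithm 1.} Fix a number of rounds $K$, and put $D=\lceil(k+2)\log_2(1/\gamma)\rceil$ and $\delta=1/A$.
\begin{enumerate}
\item[] (\textit{Step 1}) Apply Lemma \ref{score} to each of the two scores in Lemma \ref{init}, and apply $\mathcal P$ to the results. Let $\mathcal L$ be the resulting list. If a warm start is given, let $\mathcal L$ consist of that vector instead.
\item[] (\textit{Step 2}) Stop if $K$ rounds have been completed or $\sigma>\gamma^{k+3}\delta$, and return a member of $\mathcal L$. Otherwise add the negatives of all members to $\mathcal L$.
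\item[] (\textit{Step 3}) For $i=0,\dots,D-1$, take a fresh batch and replace $\mathcal L$ by the list of all children of its members at scale $2^{-i}\delta$.
\item[] (\textit{Step 4}) On a fresh batch, keep only a member of largest count with tolerance $\xi=\gamma^{k+1}\delta$. Halve $\delta$ and return to Step 2.
\end{enumerate}

\begin{theorem}\label{conv}(Linear convergence)
Let $f$ be admissible of order $k$, and let $\nu\in(0,1)$, $K\ge2$ and $t\ge1$. Suppose either that (I1) and (I2) hold, as they do for simple responses, or that an $s$-sparse unit vector $\bw^0$ with $\dist(\bw^0,\xs)\le c\gamma^\nu$ is given independently of the data. Suppose
\[
n\ge Ct\,\gamma^{-\kappa-\nu}\big(p_2+p_1K\log K\big),
\]
where $p_2$ may be omitted if $\bw^0$ is given. Then Algorithm 1 runs in time polynomial in $n$ and $p$. For every noise law satisfying \eqref{inlier}, its output obeys
\[
\dist(\hat\bx,\xs)\le2^{-K}+C\gamma^{-k-4}\sigma
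\]
with probability at least $1-e^{-t}$.
\end{theorem}

\begin{proof}
If no round is executed, then $\sigma>\gamma^{k+3}/A\ge\gamma^{k+4}$ and the bound is trivial. Otherwise $\sigma\le\gamma/2$. Apply Lemmas \ref{init} and \ref{score} with $\varsigma=1/(4A)$, and then \eqref{proj}. A batch of size $CtA^4\gamma^{-\kappa}p_2$ produces a list with a member at distance at most $1/A$ from $\pm\xs$, except with probability $e^{-t}/2$. A warm start has this property by assumption.

Suppose a round begins with a member within $\delta$ of $\pm\xs$. After Step 2, some member is within $\delta$ of $\xs$. Every scale in Step 3 is at least $\gamma^{k+2}\delta$, so the noise condition in Lemma \ref{child} holds. Apply that lemma $D$ times, each time to a good member of the current list. This member is independent of the next batch. We obtain a member within
\[
2^{-D}\delta\le\gamma^{k+2}\delta\le c\xi
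\]
of $\xs$. Since $\xi\ge2\sigma$, Lemma \ref{cert} shows that Step 4 selects a vector whose error is at most $C\gamma^{-k}\xi=C\gamma\delta\le\delta/2$. By induction, the error at termination is at most $2^{-K}$ or at most $\gamma^{-k-3}\sigma$.

Put $t'=t+\log(CKD)$. Use batches of size $Ct'A^2\gamma^{-\kappa}p_1$ in Step 3. The list has at most $C^D=\gamma^{-O(1)}$ members, so batches of size $C\gamma^{-1}(D+t')$ suffice in Step 4. A union bound over these at most $K(D+1)$ batches gives the stated probability. Since $D\log D\le CA^2$ and $A^4=\gamma^{-\nu}$, their total size is within the stated bound. Finally $1/\gamma\le n$, so the list size and the running time are polynomial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $s=p$ and $L>4\alpha(k+4)$, with $L$ also large enough for Theorem \ref{hard}. Part 1 is Theorem \ref{stat} with $\xi=2\sigma$. Part 2 is Theorem \ref{hard}. For part 3, apply Theorem \ref{conv} with $K=\lceil L\log_2p\rceil$ and with $\nu$ replaced by $\min\{1,\nu/\alpha\}/2$. The error is at most $C\gamma^{-k-4}\sigma\le\sigma^{3/4}$ for large $p$.
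\end{proof}

\begin{remark}
For real sparse PR with intensities, Theorem \ref{conv} needs about $\gamma^{-4/3-\nu}s^2\log p$ measurements for initialization and $\gamma^{-4/3-\nu}s\log(ep/s)$ per round. It thus gives a guarantee for a computable estimator that permits $p>n$. Algorithm 1 differs from the algorithm of \cite{fan}, and we make no claim about the latter.
\end{remark}

\section{Conclusions}\label{sec:con}

For Gaussian sampling, unit signals and simple real responses, we have determined how the sample complexity of efficient stable recovery depends on the inlier fraction. The result is conditional on CLWE and holds up to factors $p^\nu$. The exponent $2k/(2k-1)$ depends only on the flattest point of the response. With a warm start, the same exponent holds for all admissible responses.

Several questions remain. For complex intensities we have proved only the lower bound. For responses that violate (I1) or (I2), initialization may be harder than refinement. Our lower bound needs a small positive inlier noise level, and it does not address the $s^2$ cost of sparse initialization. Finally, we have optimized neither the noise amplification $\gamma^{-k-4}$ nor the polynomial running time.

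\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{score}}

(a) The mean of $T(\bI-\bw\bw^\top)\ba$ is $m\bv$, and $\bv$ is $2s$-sparse. For a unit vector $\by$, we can write $\ip{(\bI-\bw\bw^\top)\ba}{\by}=c'g+c''g'$. Here $c'^2+c''^2\le1$, and $g'$ is standard normal and independent of $(T,g)$. Since $|T|\le2$, the variable $X=T(c'g+c''g')$ satisfies, for every integer $l\ge2$,
\begin{equation}\label{mom}
\E|X|^l\le l!\,C^l\,\E\big[T^2e^{(g^2+g'^2)/8}\big]\le l!\,C^lV .
\end{equation}
By Bernstein's inequality, its sample mean deviates by at most $C(\sqrt{Vt'/N}+t'/N)$, except with probability $2e^{-t'}$. Take $t'=Cp_1t$, and take a union bound over $1/2$-nets of the unit spheres of all coordinate subspaces of dimension $\min\{4s,p\}$. The sample mean vector then has error at most $\varsigma|m|/4$ on each such set of coordinates. In particular this holds on the union of the support of $\bv$ and the coordinates kept by $\mathcal H_{2s}$. Thresholding and normalization give the claim.

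(b) The matrix $\mathbf Y=N^{-1}\sum_iT_i(\ba_i\ba_i^\top-\bI_p)$ has mean $m\xs(\xs)^\top$. The bound \eqref{mom} also holds for $X=T(\ip{\ba}{\by}^2-1)$. If $p_2=p$, a net argument gives $\|\mathbf Y-\E\mathbf Y\|_2\le c\varsigma|m|$. By the Davis--Kahan theorem, an eigenvector whose eigenvalue has largest modulus is then as required.

If $p_2<p$, polarization and a union bound show that every entry of $\mathbf Y-\E\mathbf Y$ has modulus at most $c\varsigma^2|m|/s$. Let $\Gamma$ index the $s$ diagonal entries of $\mathbf Y$ of largest modulus. If a coordinate $i$ in the support of $\xs$ is missed, then $\Gamma$ contains a coordinate outside that support. Comparing the two diagonal entries gives $(x_i^\diamond)^2\le2c\varsigma^2/s$. Hence $\|\xs_{\Gamma^c}\|^2\le2c\varsigma^2$. The submatrix of $\mathbf Y$ on $\Gamma$ is within $c\varsigma^2|m|$ of $m\xs_\Gamma(\xs_\Gamma)^\top$ in spectral norm. Its leading eigenvector, padded with zeros, is as required. \qed

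\section{Proof of Lemma \ref{freq}}

Let $j=\lceil\Omega^2/d\rceil$. Add $j$ samples and divide the first coordinate by $\sqrt j$. This gives a sample $(\bg,\phi)$ of frequency $\sqrt{dj}$ and noise level $\sqrt j\beta\le\Omega\beta$. Put $\lambda=\Omega/\sqrt{dj}$, so that $1\le\lambda^{-2}\le1+1/d$. Accept the sample with probability $\exp(-(\lambda^{-2}-1)\|\bg\|^2/2)$. The acceptance rate is $\lambda^d\ge e^{-1/2}>1/2$. Given acceptance, $\bg\sim N(\mathbf 0,\lambda^2\bI_d)$, independently of $\bh$ and of the noise. Thus $(\bg/\lambda,\phi)$ is a CLWE sample of frequency $\lambda\sqrt{dj}=\Omega$. Repeat at most $d$ times. \qed

\end{document}
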